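# THE DIMENSION OF ABNORMAL PERTURBATIONS IN NONLINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

A parameter of a canonically perturbed nonlinear program is called abnormal if some local minimizer has no Lagrange multiplier. For programs with $n$ variables, $r\le n$ equations and data of class $\mathcal C^{1,\alpha}$, we find the best lower bound on the Hausdorff codimension of the abnormal parameters, for each rank of the equations at the minimizer. For $\mathcal C^2$ data the bound is $1/2$, whatever $n$ may be, if the constraints are all inequalities or consist of a single equation. For one equation together with at least one inequality it is $1/\max\{2,n-1\}$.

## 1. INTRODUCTION

Our object of study is the canonically perturbed nonlinear program

$$\text{minimize } g_0(w,x)+\langle v,x\rangle\ \text{ subject to }\ g_i(w,x)\begin{cases}=u_i&\text{for } i\in[1,r],\\ \le u_i&\text{for } i\in[r+1,m],\end{cases}\tag{1}$$

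with variable $x\in\mathbb R^n$ and parameter $p=(v,u,w)\in\mathbb R^n\times\mathbb R^m\times\mathbb R^d$. We assume that $n\ge\max\{r,1\}$ and $m\ge1$. The functions $g_i$ are of class $\mathcal C^{1,\alpha}$ with $0<\alpha\le1$, meaning that their gradients in $(w,x)$ are locally $\alpha$-Hölder continuous. The case $\alpha=1$ includes the $\mathcal C^2$ problems of Dontchev and Rockafellar [3], whose notation we keep. Thus $X(p)$ is the set of local minimizers of (1), and $X_{\rm KKT}(p)$ is the set of *stationary points*, the feasible points $x$ for which some $y\in\mathbb R^m$ satisfies

$$v+\nabla_xg_0(w,x)+\sum_{i=1}^m y_i\nabla_xg_i(w,x)=0,\qquad y_i\ge0,\quad y_i(g_i(w,x)-u_i)=0\ \text{ for } i>r.\tag{2}$$

The stability theory in [3] is built on stationary points. It reaches the map $X$ through the inclusion $X(p)\subset X_{\rm KKT}(p)$, which is supplied there, locally, by the Mangasarian-Fromovitz condition. We ask how large the set

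$$\mathcal A=\{p\mid X(p)\not\subset X_{\rm KKT}(p)\}$$

can be when no constraint qualification is imposed.

For smoother data, Sard's theorem applies. Spingarn and Rockafellar [12] showed that with a $\mathcal C^2$ objective and $\mathcal C^n$ constraints, all local minimizers are nondegenerate for almost every $(v,u)$; see also Fujiwara [7] and Theorem 2.7 of Bolte, Hochart and Pauwels [1]. For semialgebraic data the exceptional set has codimension at least one [1], [4]. But a $\mathcal C^2$ function of three variables can have an interval of critical values (Whitney [13]), so these arguments say little about general $\mathcal C^2$ problems. For inequality constraints, Clarke [2] obtained multipliers for almost every right side from the monotonicity of the optimal value, without an estimate of dimension.

We determine the worst possible Hausdorff dimension of $\mathcal A$. The answer depends on how much rank the equations lose at the minimizer. For $\mathcal C^2$ data it is as follows.

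- If no rank is lost, the codimension is at least $1/2$, for every $n$.
- If one rank is lost, the bound is still $1/2$ when there are no inequalities. With inequalities it is $1/\max\{2,n-r\}$.
- If two or more ranks are lost, the Sard-type bound for critical values cannot be improved.

All these bounds are sharp. The second case is the main result. Two kinds of constraints that separately give codimension $1/2$ in every dimension give, in combination, a codimension that tends to zero with $1/n$ and yet is always positive. We know of no earlier bound that gives positive codimension for all $n$ with $\mathcal C^2$ data, even for a single inequality.

Section 2 states the results and reduces them to two model problems. Section 3 treats inequalities, and Section 4 treats inequalities combined with one degenerate equation. Section 5 constructs the extremal examples.

We write $s=1+\alpha$ and $e=(1,\dots,1)$. Vector inequalities are componentwise. The norm $|\cdot|$ is Euclidean for decision variables and the maximum norm for parameters, and $\mathbb B_\gamma(z)$ is a closed ball. For a set $S\subset\mathbb R^D$, $\dim S$ is its Hausdorff dimension and $\operatorname{codim}S=D-\dim S$; the empty set has infinite codimension. We use the following facts from [5]:

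- Dimension is stable under countable unions.
- $\dim(S\times\mathbb R^j)=\dim S+j$, and $\dim(S\times S')\ge\dim S+\dim S'$.
- A set that is covered by $O(\varepsilon^{-\sigma})$ cubes of side $\varepsilon$, for all small $\varepsilon$, has dimension at most $\sigma$.
- A set carrying a probability measure that gives mass $O(\varepsilon^\sigma)$ to cubes of side $\varepsilon$ has dimension at least $\sigma$ (the mass distribution principle).

## 2. ABNORMAL MINIMIZERS

Call $x\in X(p)\setminus X_{\rm KKT}(p)$ an *abnormal minimizer*. By the Farkas lemma, such a point has a unit direction $\xi$ along which the objective has negative derivative, the equations have zero derivative, and the active inequalities have nonpositive derivative.

Abnormality rules out the local upper-Lipschitz property of [3, Definition 2.1]. That property holds for $X$ at $(p_0,x_0)$ if all points of $X(p)$ near $x_0$ lie within $O(|p-p_0|)$ of $x_0$ for $p$ near $p_0$. The argument is the usual one connecting calmness with multipliers, cf. [2].

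**Proposition 2.1.** *If $x_0$ is an abnormal minimizer for $p_0$, then $X$ is not locally upper-Lipschitz at $(p_0,x_0)$.*

*Proof.* Otherwise $x_0$ is isolated in $X(p_0)$, so it is the only minimizer in some closed ball centered at $x_0$. For small $t>0$, the point $x_0+t\xi$ is feasible for a parameter $p_t$ that differs from $p_0$ only in $u$, and by $O(t^s)$. Let $x_t$ be a minimizer in the ball for $p_t$. Its objective value is below that of $x_0$ by at least a fixed positive multiple of $t$. By compactness $x_t\to x_0$, so $x_t\in X(p_t)$ for small $t$. But $|x_t-x_0|/t$ is bounded away from zero, while $|p_t-p_0|/t\to0$. □

For $0\le k\le r$, let $\mathcal A_k$ be the set of $p$ for which there is an abnormal minimizer $x$ of *corank* $k$. This means that $\nabla_xg_1(w,x),\dots,\nabla_xg_r(w,x)$ have rank $r-k$. Then $\mathcal A=\mathcal A_0\cup\dots\cup\mathcal A_r$. Define

$$\theta_k=\begin{cases}\alpha/s&\text{if } k=0,\text{ or if } k=1\text{ and } m=r,\\[2pt] \alpha/\max\{s,\,n-r\}&\text{if } k=1\text{ and } m>r,\\[2pt] \max\{0,\ k-(n-r+k)/s\}&\text{if } k\ge2.\end{cases}$$

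**Theorem 2.2.** *For data of class $\mathcal C^{1,\alpha}$, one has $\operatorname{codim}\mathcal A_k\ge\theta_k$. Moreover, for every fixed $(v,w)$, the set $\{u\mid(v,u,w)\in\mathcal A_k\}$ has codimension at least $\theta_k$ in $\mathbb R^m$.*

The set $\mathcal A_0$ is empty if $m=r$ or $n=r$. In every other case both bounds are best possible, and a generic choice of $v$ does not improve the second one.

**Theorem 2.3.** *Let $n,m,r,d,k,\alpha$ be given, with $m>r$ and $n>r$ in case $k=0$. For every $\eta>0$ there are data of class $\mathcal C^{1,\alpha}$ (of class $\mathcal C^2$ if $\alpha=1$), a nonempty open set $V\subset\mathbb R^n$ and a set $U\subset\mathbb R^m$ such that*

$$V\times U\times\mathbb R^d\subset\mathcal A_k,\qquad \operatorname{codim}U<\theta_k+\eta.$$

Taking $\alpha=1$ and minimizing over $k$ answers our question in the setting of [3].

**Corollary 2.4.** *The infimum of $\operatorname{codim}\mathcal A$ over all problems (1) with $\mathcal C^2$ data and given $n,m,r,d$ equals*

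$$\begin{cases}1/(n-1)&\text{if } r=1,\ m\ge2\text{ and } n\ge3,\\ 0&\text{if } r\ge2\text{ and } n\ge r+2,\\ 1/2&\text{in all other cases.}\end{cases}$$

We begin the proof of Theorem 2.2 with a reduction. By regarding $v$ as part of $w$, it suffices to bound the codimension in the space of pairs $(u,w)$, for an objective $g_0(w,x)$ and any $d\ge0$. The case $d=0$ gives the second assertion of the theorem.

Consider an abnormal minimizer of corank $k$, and number the equations so that the first $r-k$ have independent gradients. By the inverse function theorem, near $(w,x)$ there are $\mathcal C^{1,\alpha}$ coordinates $(z,c)$ with

$$c=(w,g_1,\dots,g_{r-k})\in\mathbb R^\rho,\qquad z\in\mathbb R^N,\qquad N=n-r+k,$$

where $z$ consists of suitable components of $x$. Countably many such charts suffice.

In a chart, the parameter and the first $r-k$ equations fix $c$, and a problem in $z$ with $k$ equations remains. A stationary point of that problem is stationary for (1), because a vector orthogonal to the common kernel of the first $r-k$ gradients is a linear combination of them. In particular $N\ge1$. We also discard the inequalities that are inactive at $x$. This affects neither local optimality nor stationarity, and letting their right sides vary freely does not change codimension.

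Suppose $k\ge2$, and let $h$ collect the $k$ remaining equality functions. At the points in question $\nabla_zh=0$. Cut a compact part of the chart into $O(\delta^{-N}\tau^{-\rho})$ boxes, of side $\delta$ in $z$ and side $\tau=\delta^s$ in $c$. A box containing such a point is mapped by $(c,h)$ onto a set of diameter $O(\tau)$. Hence the values of $(c,h)$ at these points form a set of dimension at most $\rho+N/s$ in $\mathbb R^{\rho+k}$, which proves Theorem 2.2 for $k\ge2$. This is the classical estimate for critical values (Federer [6, 3.4.3], Moreira [10]), and it makes no use of optimality.

For $k=0$ and $k=1$ we are left with the respective problems

$$\text{minimize } f(z,c)\text{ in } z\ \text{ subject to }\ G(z,c)\le b,\tag{3}$$

$$\text{minimize } f(z,c)\text{ in } z\ \text{ subject to }\ h(z,c)=a,\quad G(z,c)\le b.\tag{4}$$

Here $f$, $h$ and $G=(G_1,\dots,G_q)$, $q\ge0$, are of class $\mathcal C^{1,\alpha}$ on an open set $\Omega\subset\mathbb R^N\times\mathbb R^\rho$.

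In either problem, let $E$ be the set of $(z,c)$ such that $z$ is an abnormal minimizer for the right sides $b=G(z,c)$ and, in (4), $a=h(z,c)$. The letters $a,b$ will always have this meaning for a point of $E$. Put $T(z,c)=(c,b)$ for (3) and $T(z,c)=(c,a,b)$ for (4). It remains to bound $\operatorname{codim}T(E)$.

## 3. INEQUALITY CONSTRAINTS

We first make the constants uniform, for (3) and (4) alike. The set $E$ is a countable union of subsets $E'$ of the following kind, which we call *uniform*. There are closed cubes $Z,C$ with $Z\times C\subset\Omega$ and a number $\kappa\in(0,1)$ such that, for every $(z,c)\in E'$:

- $c\in C$ and $\mathbb B_\kappa(z)\subset Z$;
- $z$ is optimal among all feasible points of $Z$;
- a chosen Farkas direction $\xi=\xi(z,c)$ satisfies $\langle\nabla_zf(z,c),\xi\rangle\le-4\kappa$.

Choose $L\ge1$ so that each function $\varphi$ among $f,h,G_i$ satisfies, on $Z\times C$,

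$$|\varphi|\le L,\qquad|\varphi(z',c')-\varphi(z,c)|\le L(|z'-z|+|c'-c|),$$

$$|\varphi(z',c)-\varphi(z,c)-\langle\nabla_z\varphi(z,c),z'-z\rangle|\le L|z'-z|^s.\tag{5}$$

Define $t_*$ by $11Lt_*^\alpha=\kappa$, so that $t_*\le\kappa$. For $(z,c)\in E'$ and $0\le t\le t_*$ we then have

$$f(z+t\xi,c)\le f(z,c)-3\kappa t,\qquad G(z+t\xi,c)\le b+Lt^se,\qquad|h(z+t\xi,c)-a|\le Lt^s,\tag{6}$$

where the last inequality concerns (4) only. Fix an integer $j_0\ge14L+1$. Constants implied by $O(\cdot)$ may depend on all these choices.

**Lemma 3.1.** *Let $q\ge1$, $0<\tau\le1$ and $\eta>0$. Let $\Phi:\tau\mathbb Z^q\to[-L,L]$ satisfy $\Phi(\beta+\tau e)\le\Phi(\beta)$ for all $\beta$. Then the number of $\beta\in\tau\mathbb Z^q$ with $|\beta|\le L+1$ and*

$$\Phi(\beta-j_0\tau e)-\Phi(\beta+j_0\tau e)\ge\eta$$

*is $O(\tau^{1-q}/\eta)$, uniformly in $\Phi$.*

*Proof.* These points lie on $O(\tau^{1-q})$ diagonals $\beta+\tau\mathbb Ze$. Along one diagonal the displayed differences are nonnegative, and by telescoping their sum is at most $4j_0L$. □

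**Theorem 3.2.** *For problem (3), $\operatorname{codim}T(E)\ge\alpha/s$.*

*Proof.* If $q=0$, then $E$ is empty. Let $q\ge1$ and let $E'$ be uniform. Take $0<\delta\le t_*$ and put $\tau=\delta^s$. Let $\bar c$ run through a $\tau$-net of $C$ with $O(\tau^{-\rho})$ points, and set

$$\Phi(\beta)=\min\{f(\zeta,\bar c)\mid\zeta\in Z,\ G(\zeta,\bar c)\le\beta\},$$

with the value $L$ if there is no such $\zeta$.

Given $(z,c)\in E'$, choose $\bar c$ and $\bar b\in\tau\mathbb Z^q$ within $\tau$ of $c$ and $b$. If $G(\zeta,\bar c)\le\bar b-j_0\tau e$, then $G(\zeta,c)\le b$. Optimality of $z$ therefore gives

$$\Phi(\bar b-j_0\tau e)\ge f(z,c)-L\tau.$$

On the other hand, by (6) the point $z+\delta\xi$ shows that

$$\Phi(\bar b+j_0\tau e)\le f(z,c)-3\kappa\delta+L\tau.$$

The difference is at least $\kappa\delta$. By Lemma 3.1, only $O(\tau^{-\rho}\tau^{1-q}\delta^{-1})$ pairs $(\bar c,\bar b)$ occur. Hence $\dim T(E')\le\rho+q-1+1/s=\rho+q-\alpha/s$. □

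This proves Theorem 2.2 for $k=0$. The proof is a quantitative form of Clarke's use of monotonicity [2].

## 4. ONE DEGENERATE EQUATION

For problem (4) the preceding proof breaks down in two places. The point $z+t\xi$ violates the equation, and the optimal value is not monotone in $a$.

**Theorem 4.1.** *For problem (4), $\operatorname{codim}T(E)\ge\alpha/\nu$, where $\nu=\max\{s,N-1\}$. If $q=0$, then $\operatorname{codim}T(E)\ge\alpha/s$.*

Since $N-1=n-r$ when $k=1$, this will complete the proof of Theorem 2.2. We divide $E$ into three parts. On the first, the equation can be replaced by an inequality.

**Lemma 4.2.** *Let $E^{\rm ind}$ consist of the points of $E$ at which the vectors $\nabla_zG_i$ are linearly independent; in particular, $E^{\rm ind}=E$ if $q=0$. Then $\operatorname{codim}T(E^{\rm ind})\ge\alpha/s$.*

*Proof.* Let $(z,c)\in E^{\rm ind}$, and suppress $c$. No nontrivial nonnegative combination of $\nabla f(z),\nabla G_1(z),\dots,\nabla G_q(z)$ vanishes. Indeed, the coefficient of $\nabla f(z)$ would have to be positive, making $z$ stationary.

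By Gordan's theorem, there is a direction $\xi'$ in which $f$ and all the $G_i$ have negative derivative throughout a ball $\mathbb B_R(z)$. Take $R$ so small that $z$ is optimal in this ball. Then $h-a$ has no zero in

$$\Sigma=\{\zeta\in\mathbb B_R(z)\mid f(\zeta)<f(z),\ G(\zeta)\le b\}.$$

For a small $t>0$, some ball $\mathbb B_\gamma(z+t\xi')$ lies in $\Sigma$. Every $\zeta\in\Sigma\cap\mathbb B_\gamma(z)$ is joined to that ball within $\Sigma$ by the segment $[\zeta,\zeta+t\xi']$. Hence $h-a$ has constant sign on $\Sigma\cap\mathbb B_\gamma(z)$.

It follows that $z$ remains a local minimizer when $h=a$ is replaced by one of the inequalities $h\le a$ and $-h\le-a$. It also remains nonstationary. Now apply Theorem 3.2 to these two problems, each of which has $q+1$ inequalities. □

For the rest of the section $q\ge1$, and $E'$ is a uniform subset of $E\setminus E^{\rm ind}$. Write $D=\rho+1+q$ for the dimension of the space containing $T(E')$.

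**Definition 4.3.** *Let $(z,c)\in E'$ and $0<\delta\le t_*$. A point $z'\in Z$ is a $\delta$-competitor of $(z,c)$ if*

(a) *$h(z',c)=a$, $\ G(z',c)\le b+12L\delta^se$, and $f(z',c)\le f(z,c)-\kappa\delta$;*

(b) *some $(\hat z,\hat c)\in E'$ satisfies $|\hat z-z'|\le2\delta$, $\ |\hat c-c|\le\delta^s$, and $|G(\hat z,\hat c)-b|\le\delta^s$.*

A competitor satisfies the equation exactly and gains much from a slight relaxation of the inequalities. Where there are no competitors at small scales, we shall see that the optimal value is ordered by $a$. Where they persist, we use monotonicity in $b$.

**Lemma 4.4.** *Let $0<S\le t_*$, and let $E^S$ consist of the points of $E'$ that have no $\delta$-competitor for any $\delta\le S$. Then $\operatorname{codim}T(E^S)\ge\alpha/s$.*

*Proof.* Let $(z,c)\in E^S$. By (6), the point $z+S\xi$ meets every requirement on an $S$-competitor except possibly the equation. Therefore $h(z+S\xi,c)\ne a$. After splitting $E^S$ into finitely many parts, and changing the sign of $h$ if necessary, we may work with a part on which

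$$h(z+S\xi,c)<a$$

and whose $z$-components are within $\kappa S/L$ of each other.

Let $0<\varepsilon\le S^s$. Take two points $(z_1,c_1)$ and $(z_2,c_2)$ of this part, with directions $\xi_1,\xi_2$ and objective values $f_1,f_2$. We claim that

$$|c_1-c_2|\le\varepsilon,\quad|b_1-b_2|\le\varepsilon,\quad a_2-a_1\ge2L\varepsilon\quad\Longrightarrow\quad f_2-f_1>\kappa\varepsilon^{1/s}.\tag{7}$$

Assume the left side, and put $\zeta_t=z_2+t\xi_2$. By (6) and Lipschitz continuity in $c$,

$$h(\zeta_t,c_1)>a_1\quad\text{for } 0\le t<\varepsilon^{1/s},\tag{8}$$

$$f(\zeta_t,c_1)\le f_2-3\kappa t+Lt^s,\qquad G(\zeta_t,c_1)\le b_1+3Lt^se\quad\text{for }\varepsilon^{1/s}\le t\le S.\tag{9}$$

Consider the segment from $z_1+S\xi_1$ to $\zeta_S$. It lies in $Z\cap\mathbb B_{2S}(z_1)$ and has length at most $3S$. Apply (5) with a point of the segment as base point and each endpoint as $z'$, and take a convex combination. This shows that on the segment each of $f(\cdot,c_1)$ and $G_i(\cdot,c_1)$ exceeds its larger endpoint value by at most $9LS^s$. Since $f_2\le f_1+\kappa S+LS^s$, we obtain from (6) and (9) that, on the segment,

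$$G(\cdot,c_1)\le b_1+12LS^se,\qquad f(\cdot,c_1)\le f_1-2\kappa S+11LS^s\le f_1-\kappa S.$$

A point of the segment with $h(\cdot,c_1)=a_1$ would thus be an $S$-competitor of $(z_1,c_1)$, with $(\hat z,\hat c)=(z_1,c_1)$. There is none. As $h(\cdot,c_1)<a_1$ at the first endpoint, it follows that $h(\zeta_S,c_1)<a_1$.

By (8), there is therefore a $t\in[\varepsilon^{1/s},S]$ with $h(\zeta_t,c_1)=a_1$. The point $\zeta_t$ satisfies (b) for $(z_1,c_1)$ and $\delta=t$, with $(\hat z,\hat c)=(z_2,c_2)$. By (9) it also satisfies the first two conditions in (a). It is not a $t$-competitor, so

$$f_1-\kappa t<f(\zeta_t,c_1)\le f_2-2\kappa t.$$

This proves (7).

Cover the range of $(c,b)$ by $O(\varepsilon^{-\rho-q})$ cubes of side $\varepsilon$. Since $|f|\le L$, (7) shows that over one such cube there are at most $O(\varepsilon^{-1/s})$ values of $a$ at mutual distances of $2L\varepsilon$ or more. The image under $T$ of our part is therefore covered by $O(\varepsilon^{-\rho-q-1/s})$ cubes of side $\varepsilon$. Finally, $\rho+q+1/s=D-\alpha/s$. □

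**Lemma 4.5.** *Let $E^\infty$ consist of the points of $E'$ that have $\delta$-competitors for arbitrarily small $\delta$. Then $\operatorname{codim}T(E^\infty)\ge\alpha/\nu$.*

*Proof.* For small $\delta$, let $E_\delta$ be the set of points of $E'$ having a $\delta'$-competitor for some $\delta'\in(\delta/2,\delta]$. Such a competitor satisfies (a) and (b) with $\delta$, except that the guaranteed decrease of $f$ is $\kappa\delta/2$. We use the scales

$$\tau=\delta^s,\qquad\varepsilon=\delta^\nu\le\tau,$$

and show that $T(E_\delta)$ is covered by $O(\varepsilon^{-D+\alpha/\nu})$ cubes of side $\varepsilon$.

*Step 1: a value function that is insensitive to small changes in $a$.* Cut $Z$ into $O(\delta^{-N})$ closed cubes $Q$ of diameter at most $\kappa\delta/(8L)$, with centers $z_Q$. Let $\bar c$ run through an $\varepsilon$-net of $C$ with $O(\varepsilon^{-\rho})$ points. For $\beta\in\tau\mathbb Z^q$ define

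$$P(Q,\bar c,\beta)=\{\zeta\in Q\mid G(z_Q,\bar c)+\nabla_zG(z_Q,\bar c)(\zeta-z_Q)\le\beta\},$$

$$I(Q,\bar c,\beta)=\{h(\zeta,\bar c)\mid\zeta\in P(Q,\bar c,\beta)\}.$$

The first set is compact and convex, so the second is a compact interval or empty. Both grow with $\beta$.

Suppose $\zeta\in Q$, $c\in C$ and $|c-\bar c|\le\varepsilon$. Then the affine function defining $P$ differs at $\zeta$ from $G(\zeta,c)$ by at most $2L\tau$, and

$$|f(z_Q,\bar c)-f(\zeta,c)|\le\kappa\delta/8+L\tau.\tag{10}$$

For $\bar a\in\varepsilon\mathbb Z$, let $J(\bar a)=[\bar a-(L+1)\varepsilon,\ \bar a+(L+1)\varepsilon]$ and

$$\Phi_{\bar c,\bar a}(\beta)=\min\{f(z_Q,\bar c)\mid Q\text{ such that } J(\bar a)\subset I(Q,\bar c,\beta)\},$$

with the value $L$ if there is no such $Q$. This function satisfies the hypothesis of Lemma 3.1.

*Step 2: an alternative.* Let $(z,c)\in E_\delta$ have the competitor $z'$. Choose grid points with $|c-\bar c|\le\varepsilon$, $|a-\bar a|\le\varepsilon$ and $|b-\bar b|\le\tau$, and write $b^\pm=\bar b\pm j_0\tau e$.

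Suppose $J(\bar a)\subset I(Q,\bar c,b^-)$ for some $Q$. On the convex set $P(Q,\bar c,b^-)$, the function $h(\cdot,c)$ then takes a value at most $\bar a-\varepsilon$ and a value at least $\bar a+\varepsilon$. Hence it equals $a$ at some point $\zeta$ of that set. Since $G(\zeta,c)\le b^-+2L\tau e\le b$, this point is feasible. Optimality of $z$ and (10) give

$$\Phi_{\bar c,\bar a}(b^-)\ge f(z,c)-\kappa\delta/8-L\tau.\tag{11}$$

This holds trivially if there is no such $Q$.

Now let $Q$ be a cube containing $z'$. By (a) and the choice of $j_0$, we have $z'\in P(Q,\bar c,b^+)$. Also $h(z',\bar c)\in J(\bar a)$. The intervals $J(\bar a)$ and $I(Q,\bar c,b^+)$ therefore meet, and one of the following holds:

(i) $J(\bar a)\subset I(Q,\bar c,b^+)$;

(ii) $J(\bar a)$ contains an endpoint of $I(Q,\bar c,b^+)$.

*Step 3: counting the triples $(\bar c,\bar a,\bar b)$.* In case (i), inequality (10) at $z'$ yields

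$$\Phi_{\bar c,\bar a}(b^+)\le f(z,c)-\kappa\delta/2+\kappa\delta/8+L\tau.$$

Together with (11), this gives $\Phi_{\bar c,\bar a}(b^-)-\Phi_{\bar c,\bar a}(b^+)\ge\kappa\delta/8$ for small $\delta$. By Lemma 3.1, the number of triples arising in case (i) is

$$O(\varepsilon^{-\rho-1}\tau^{1-q}\delta^{-1})=O(\varepsilon^{-\rho-1}\tau^{-q}\delta^{\alpha}).\tag{12}$$

For case (ii), fix $Q$ and $\bar c$. Each point $(\hat z,\hat c)$ supplied by (b) satisfies

$$|\hat z-z_Q|\le3\delta,\qquad|\hat c-\bar c|\le2\tau,\qquad|G(\hat z,\hat c)-\bar b|\le2\tau.$$

Single out one of these points, $(z^\circ,c^\circ)$. It is not in $E^{\rm ind}$, so $y^\top\nabla_zG(z^\circ,c^\circ)=0$ for some unit vector $y$. By (5) and Lipschitz continuity in $c$, all the other points satisfy

$$\langle y,\ G(\hat z,\hat c)-G(z^\circ,c^\circ)\rangle=O(\tau).$$

Thus $\bar b$ is confined to a bounded part of a slab of width $O(\tau)$, which leaves $O(\tau^{1-q})$ possibilities. For each of them, only $O(1)$ values of $\bar a$ satisfy (ii). Summing over $Q$ and $\bar c$, the number of triples in case (ii) is

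$$O(\delta^{-N}\varepsilon^{-\rho}\tau^{1-q})=O(\varepsilon^{-\rho-1}\tau^{-q}\delta^{\nu-N+s}).$$

Since $\nu\ge N-1$, we have $\nu-N+s\ge\alpha$, so the bound (12) holds here too.

Each triple accounts for a box that is covered by $O((\tau/\varepsilon)^q)$ cubes of side $\varepsilon$. In total we need $O(\varepsilon^{-D}\delta^\alpha)=O(\varepsilon^{-D+\alpha/\nu})$ cubes, as asserted.

*Step 4: conclusion.* Every point of $E^\infty$ belongs to $E_\delta$ for infinitely many $\delta=2^{-j}$. Put $\varepsilon_j=2^{-j\nu}$. For $\sigma>D-\alpha/\nu$, the series $\sum_j\varepsilon_j^{\sigma-D+\alpha/\nu}$ converges. Its tails bound the $\sigma$-dimensional sums of arbitrarily fine covers of $T(E^\infty)$. Hence $T(E^\infty)$ has zero $\sigma$-dimensional Hausdorff measure. □

*Proof of Theorem 4.1.* The set $E\setminus E^{\rm ind}$ is a countable union of uniform sets $E'$. Each of them is the union of $E^\infty$ and the sets $E^S$ with $S=t_*/j$, $j\ge1$. Apply Lemmas 4.2, 4.4 and 4.5, noting that $\nu\ge s$. □

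The idea that minimality can compensate for one lost rank has a counterpart in sub-Riemannian geometry, in Rifford's measure-zero results on the minimizing Sard conjecture [11]. Counting values by means of Taylor approximations on small cubes is the method of Yomdin [14].

## 5. SHARPNESS OF THE BOUNDS

All our examples come from one construction, in the manner of Whitney [13] and Kaufman [8].

Fix integers $N\ge1$, $l\ge1$ and $K\ge2$, and put $\lambda=1/(2K)$. Cut $Q_\emptyset=[0,1]^N$ into $K^N$ equal cells. Let $\mathcal D$ be a set of at most $K^N$ *digits*, each assigned to a cell of its own. Let $Q_i$ be the closed cube of side $\lambda$ concentric with the cell of $i$, and let $\sigma_i$ be the homothety of ratio $\lambda$ taking $Q_\emptyset$ onto $Q_i$.

For a word $\omega=i_1\dots i_\mu$ of length $|\omega|=\mu$, write $\sigma_\omega=\sigma_{i_1}\circ\dots\circ\sigma_{i_\mu}$ and $Q_\omega=\sigma_\omega(Q_\emptyset)$. An infinite word $\mathbf i$ determines a *limit point* $z(\mathbf i)$, the common point of the cubes of its prefixes.

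For each digit $i$, choose smooth functions $\chi_{i,1},\dots,\chi_{i,l}:\mathbb R^N\to[0,1]$ that are supported inside its cell and equal $1$ near $Q_i$. Require also that $\chi_{i,j}=1$ on the support of $\chi_{i,j+1}$. Given functions $\beta_j:\mathcal D\to[0,\infty)$ and integers $B_j>(2K)^s$, define for $j=1,\dots,l$

$$F_j(z)=\sum_{\omega}\sum_{i\in\mathcal D}B_j^{-|\omega|-1}\beta_j(i)\,\chi_{i,j}(\sigma_\omega^{-1}(z)),\qquad F_j[i_1\dots i_\mu]=\sum_{\iota=1}^{\mu}B_j^{-\iota}\beta_j(i_\iota).$$

The first sum runs over all finite words, including the empty word.

**Lemma 5.1.** *The functions $F_j$ are of class $\mathcal C^{1,\alpha}$, and of class $\mathcal C^2$ if $\alpha=1$. They vanish outside $Q_\emptyset$ and have the following properties.*

(i) *At a limit point $z(\mathbf i)$, one has $F_j=\sum_{\mu\ge1}B_j^{-\mu}\beta_j(i_\mu)$ and $\nabla F_j=0$.*

(ii) *Let $z\in Q_\emptyset$ not be a limit point, and let $\omega$ be the longest word with $z\in Q_\omega$. Then there are a digit $i$ and an index $j_*$ such that*

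$$F_j(z)=F_j[\omega i]\ \text{ for } j<j_*,\qquad F_{j_*}[\omega]\le F_{j_*}(z)\le F_{j_*}[\omega i],\qquad F_j(z)=F_j[\omega]\ \text{ for } j>j_*.$$

*For $i$ one may take the digit whose cell contains $\sigma_\omega^{-1}(z)$, if there is one.*

*Proof.* The terms with $|\omega|=\mu$ have disjoint supports. The first and second derivatives of their sum are therefore $O(B_j^{-\mu}(2K)^\mu)$ and $O(B_j^{-\mu}(2K)^{2\mu})$. By interpolation, its $\mathcal C^{1,\alpha}$ norm is $O(B_j^{-\mu}(2K)^{s\mu})$, which is summable. When $\alpha=1$, the series converges in $\mathcal C^2$.

Every term is constant near a limit point, which gives (i). In (ii), we have $F_j(z)=F_j[\omega]+B_j^{-|\omega|-1}\beta_j(i)\chi_{i,j}(\sigma_\omega^{-1}(z))$. Take for $j_*$ the last index whose cutoff does not vanish there, or $j_*=1$ if they all vanish. □

*Proof of Theorem 2.3.* We construct problems with $g_0=0$ and no dependence on $w$. They can be enlarged to the prescribed size as follows:

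- Each missing equation is added as $x_i=u_i$, in a new variable.
- Each missing inequality is added as $0\le u_i$, with $u_i>0$.
- Any remaining variables enter only the objective, through half their squared norm and the linear term.

This changes neither the corank nor the codimension of $U$, and the new components of $v$ are arbitrary. In each construction $K$ will tend to infinity.

*Corank $k\ge2$.* Take $N=n-r+k$ and $l=k$. Let all the bases equal $B=\lfloor(2K)^s\rfloor+1$, and put $A=\min\{B,\lfloor K^{N/k}\rfloor\}$. Let $\mathcal D=\{0,\dots,A-1\}^k$, with $\beta_j$ the $j$-th coordinate.

Let $\Gamma\subset[0,1]$ consist of the numbers that have base-$B$ digits less than $A$ and are not $B$-adic rationals. Then $\dim\Gamma=\log A/\log B$. By Lemma 5.1(ii), at a point other than a limit point at least one $F_j$ is a $B$-adic rational. So for $u\in\Gamma^k$ the system $F_j(z)=u_j$, $j=1,\dots,k$, has exactly one solution, and it is a limit point.

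This solution is an abnormal minimizer of corank $k$ for every $v\ne0$. Moreover $\dim\Gamma^k\ge k\log A/\log B$, which tends to $\min\{k,N/s\}=k-\theta_k$.

*Corank $0$ or $1$, codimension $\alpha/s$.* Take $N=l=1$ and $\mathcal D=\{0,\dots,K-1\}$, with the cells numbered from left to right. Put

$$M=\lceil5K^\alpha\rceil,\qquad B_1=B=MK,\qquad\beta_1(i)=Mi,$$

and call the resulting function $\Theta$. Let $t$ be the limit point of a word that is not eventually zero. We claim that

$$\Theta(t')<\Theta(t)\quad\text{for all } t'<t,\tag{13}$$

$$\Theta(t')\ge\Theta(t)+B^{-\mu}\ \Longrightarrow\ t'-t\ge\lambda^{\mu+1}/2\qquad(\mu=0,1,\dots).\tag{14}$$

Note that $\Theta\le\Theta[\omega]+B^{-|\omega|}$ on every $Q_\omega$, while $\Theta(t)>\Theta[\omega]$ for every prefix $\omega$ of the word of $t$.

Assertion (13) is clear for $t'<0$. For $0\le t'<t$, let $\omega$ be the longest prefix with $t'\in Q_\omega$, and let $i$ be the next digit. Then $t'$ lies to the left of $Q_{\omega i}$. If $t'\in Q_{\omega i'}$ with $i'<i$, we have

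$$\Theta(t')\le\Theta[\omega i']+B^{-|\omega|-1}\le\Theta[\omega i].$$

Otherwise $\sigma_\omega^{-1}(t')$ lies in the cell of a digit $i'\le i$, and Lemma 5.1(ii) gives the same bound. Hence $\Theta(t')<\Theta(t)$.

Under the hypothesis of (14), $t'>t$ by (13), and $t'$ lies outside $Q_\omega$ for the prefix $\omega$ of length $\mu$. The distance from $t$ to the complement of this interval is at least $\lambda^{\mu+1}/2$. This proves (14).

Let $v>0$ and $u=-\Theta(t)$. By (13), $t$ minimizes $vt'$ subject to $-\Theta(t')\le u$, and also subject to $-\Theta(t')=u$. It is abnormal because $\Theta'(t)=0$. These values of $u$ form a set of dimension $\log K/\log B$, which tends to $1/s=1-\alpha/s$. This settles $k=0$, and also $k=1$ when $m=r$ or $n-r\le s$.

*Corank $1$, with $m>r$ and $n-r>s$.* Keep $\Theta$, $M$ and $B$ from the previous case. Now take $N=n-r$ and $l=2$, and let $A$ be the largest multiple of $M$ not exceeding $K^N$. Since $N>s$, we have $A\ge B$ for large $K$. Define $F_1,F_2$ by

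$$\mathcal D=\{0,\dots,A-1\},\qquad B_1=A,\quad\beta_1(i)=i,\qquad B_2=B,\quad\beta_2(i)=1+(i\bmod M).$$

Consider the following problem in $(t',z')\in\mathbb R\times\mathbb R^N$:

$$\text{minimize } v_0t'+\langle v',z'\rangle\ \text{ subject to }\ F_1(z')=a,\quad-\Theta(t')-F_2(z')\le b.\tag{15}$$

Let $t$ be as in (13). Let $z=z(\mathbf i)$ be a limit point for which $a=F_1(z)$ is not an $A$-adic rational, and put $b=-\Theta(t)-F_2(z)$. We show that every feasible point of (15) satisfies

$$t'-t\ge\gamma|z'-z|,\qquad\text{where }\gamma=\lambda^2/(2\sqrt N).\tag{16}$$

If $z'=z$, this follows from (13). Suppose $z'\ne z$. Then $z'\in Q_\emptyset$ because $a\ne0$, and $z'$ is not a limit point because $a$ has only one base-$A$ expansion. In Lemma 5.1(ii) we must have $j_*=1$, since $a$ is not an $A$-adic rational. Thus

$$F_2(z')=F_2[\omega],\qquad F_1[\omega]\le a<F_1[\omega]+A^{-|\omega|}.$$

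In particular $\omega$ is a prefix of $\mathbf i$, so $|z'-z|\le\sqrt N\lambda^{|\omega|}$. Since $\beta_2\ge1$, feasibility gives

$$\Theta(t')-\Theta(t)\ge F_2(z)-F_2(z')\ge B^{-|\omega|-1}.$$

By (14), $t'-t\ge\lambda^{|\omega|+2}/2$, and (16) follows.

Consequently $(t,z)$ is a global minimizer of (15) for every $v$ in the open cone $V=\{(v_0,v')\mid |v'|<\gamma v_0\}$. Both constraint gradients vanish at $(t,z)$, so it is abnormal and has corank one.

It remains to measure the set $U$ of the pairs $(a,b)$ so obtained. Choose the digits $i_\mu$ of $z$ and $i'_\mu$ of $t$ independently and uniformly. Almost surely the resulting pair belongs to $U$, and

$$a=\sum_{\mu\ge1}A^{-\mu}i_\mu,\qquad b^*:=-b-\frac1{B-1}=\sum_{\mu\ge1}B^{-\mu}\big((i_\mu\bmod M)+Mi'_\mu\big).$$

Because $M$ divides $A$, each displayed digit of $b^*$ is uniform on $\{0,\dots,B-1\}$. Together with $i_\mu$, it determines $i'_\mu$.

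Given an integer $J\ge1$, let $J'\ge J$ be the largest integer with $B^{J'}\le A^J$. The probability that the first $J$ digits of $a$ and the first $J'$ digits of $b^*$ take prescribed values is at most

$$(AK)^{-J}B^{-(J'-J)}=A^{-J}B^{-J'}M^J\le B\,A^{-2J}M^J.$$

A square of side $A^{-J}$ meets at most nine of the corresponding rectangles. The mass distribution principle therefore gives

$$\dim U\ge2-\frac{\log M}{\log A},$$

and the right side tends to $2-\alpha/(n-r)$ as $K\to\infty$. This completes the proof. □

Apart from a reflection, a translation and the excluded words, the last set $U$ is a self-affine carpet of the type studied by McMullen [9]. Its two scales match those in Lemma 4.5. A change of size $\delta$ in the variables moves the right side of the inequality by about $\delta^s$, whereas the right side of the equation must be resolved to about $\delta^{n-r}$.

Theorem 2.2 applies with $\alpha=1$ to all smoother data. We have not determined the optimal codimension within the classes $\mathcal C^j$ for $j\ge3$.
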